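# Controlling Parent Systems Through Large Swarms of Controllable Agents Using an Exact Linear Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parent system driven by a swarm feels the swarm only through an abstract state. This paper asks which trajectories of that state a finite, constrained swarm can produce exactly and for all time. The children are identical, uncoupled, smooth deterministic systems with bounded inputs. They satisfy a global and a local controllability assumption, and the abstract state is the average of a smooth output. We show that every such swarm obeys a finite-dimensional linear system that does not depend on the swarm size $N$. Conversely, a large swarm started in a suitable configuration reproduces every small input of this linear system causally and with zero error. Any abstract trajectory of an infinite swarm confined to a compact set, if known in advance, is produced exactly by $N$ children once it is contracted toward a fixed point by a fraction $O(\sqrt{\log N/N})$. The exponent $1/2$ cannot be improved over this class. Under a rank condition, large swarms locally exponentially stabilize any parent equilibrium whose abstract state lies in the relative interior of an explicit convex set, even if no child can ever stop. The controllers use a common clock, labeled children, and an exact model.

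## I. Introduction

A group of simple actuators can do things that none of its members can. Legs that must be lifted can carry a body at constant height, and aircraft that cannot hover can hold a load still [2]. In both cases a parent system responds to a sum of contributions, and the sum is better behaved than any of its terms.

Crandall and Wickenheiser [1] proposed to exploit this by placing an abstract state between the parent and the swarm. One controller treats the abstract state as the input of the parent, and a second moves the children so as to produce it. They classify abstract states by whether the corresponding configurations meet the constraints, and they carry out the design for single and double integrators on a tilting plane. For general children, their framework leaves three questions open. What dynamics does the abstract state have? Which of its trajectories do the constraints allow? Can a finite swarm produce those trajectories without error, so that the parent can be designed separately?

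Formation control answers these questions in special cases. Belta and Kumar [3] control the centroid and covariance. Higher moments are treated in [4], [5] for single integrators, with convergence proved near regular configurations. Exact abstractions of control systems go back to [6], while constructive hierarchical designs such as [7], [8] allow a bounded output error. For children that cannot stop, Gabellieri et al. [2] obtain an exactly constant wrench from the geometry of cable suspension.

A second approach replaces the swarm by a continuum. In finite dimensions, the Shapley–Folkman lemma [9] places an average of $N$ uniformly bounded sets within $O(1/N)$ of its convex hull. Mean-field control gives approximations for dynamical systems, including noisy and interacting ones that we do not treat. Recent examples are the optimal convergence rates in [10] and the local stabilization up to sampling error, on exponentially long horizons, in [11]. For electrical loads, battery models [12] and linearized mean-field models [13] serve as abstractions. We know of no earlier result that gives zero error on an infinite horizon for a general class of nonlinear children.

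This paper answers the three questions for identical, uncoupled children that satisfy assumptions (A1) and (A2) below.

- The abstract state is the output of a linear time-invariant system of order at most $md$, where $m$ and $d$ are the dimensions of the abstract state and of one child. Every sufficiently large swarm reproduces all small inputs of this system exactly and without preview (Theorem 1).
- Any compactly confined motion of an infinite swarm that is known in advance is matched exactly by $N$ children, after a contraction of order $\sqrt{\log N/N}$ (Theorem 2). No exponent larger than $1/2$ holds for all children (Theorem 3).
- Slowly varying inputs are reproduced by large swarms without preview on any compact subset of the interior of the sustainable range (Theorem 4). Under a rank condition, this gives local exponential stabilization of the parent with no residual ripple (Theorem 5).

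In the positive results, the swarm starts in a configuration chosen by the designer. A child need not have an equilibrium, be feedback linearizable, or have as many inputs as the abstract state has components.

Several ingredients are classical. The linear model comes from a variant of Silverman's structure algorithm [14], and Lemma 3 builds a potential from path independence in the manner of Livšic [15]. Routes are assigned by sum-up rounding [16]. The use of random sampling for the upper bound and Fourier analysis for the lower bound follows work on zonoids and discrepancy [17]–[19].

Section II formulates the problem and states the results. Section III works out examples. The longer proofs are in the appendices.

## II. Method

We consider a parent with state $x_p$ and $N$ children governed by

$$\dot x_p=F(x_p,a),\qquad a=\frac1N\sum_{i=1}^N f(x_i,u_i)\in\mathbb R^m,\qquad \dot x_i=g(x_i,u_i).\tag{1}$$

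The permitted states of a child form a manifold $X$ without boundary, of dimension $d\ge1$, such as an open subset of $\mathbb R^d$. The permitted inputs form a compact set $U\subset\mathbb R^r$ that is the closure of its connected interior $U^\circ$. The permitted parent states form an open subset of a Euclidean space. The maps $F,f,g$ are smooth, and $f$ is not constant on $X\times U$.

A *trajectory* of a child is a solution in $X$ with a measurable input in $U$, so it meets all constraints. It is *regular* if, on bounded intervals, its input consists of finitely many pieces, each smooth and $U^\circ$-valued up to its endpoints. A regular trajectory on a compact interval is *flexible* if the linearization along it is controllable. Throughout the paper the child has the following properties:

- **(A1)** Any point of $X$ can be joined to any other by a regular trajectory.
- **(A2)** Every nonempty open subset of $X$ contains a flexible trajectory.

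Assumption (A2) is a form of strong accessibility; see [20]. Constants in $O(\cdot)$ never depend on the swarm size or on time.

### A. Abstraction of the Swarm

For a function $h$ on $X$, let $Dh(x,u)=dh(x)\,g(x,u)$ be its derivative along trajectories.

**Definition II.1 (Linear Abstraction).** A linear abstraction consists of smooth maps $h:X\to\mathbb R^n$ and $w:X\times U\to\mathbb R^k$, a vector $a^\circ$, and constant matrices such that

$$Dh=Ah+Bw,\qquad f=a^\circ+Ch+Ew.\tag{2}$$

For a swarm of any size, the averages $z=\frac1N\sum_i h(x_i)$ and $v=\frac1N\sum_i w(x_i,u_i)$ then satisfy

$$\dot z=Az+Bv,\qquad a=a^\circ+Cz+Ev.\tag{3}$$

Equation (3) is useful to the parent only if $v$ can be treated as a free input. Assigning $v$ for a short time is a rank condition. Assigning it forever requires control of the whole configuration, which may otherwise drift into a singularity or a constraint.

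**Definition II.2 (Exact Reproduction).** A swarm *reproduces* a set of measurable commands $v_d:[0,\infty)\to\mathbb R^k$ *from $z_0$ within $K$* if there are an initial configuration with $z(0)=z_0$ and a causal controller such that, for each command in the set, all children follow trajectories in $K$ and $v(t)=v_d(t)$ for almost every $t\ge0$.

Causal means that the inputs at time $t$ use the states and the command only up to time $t$. The controller may use a clock, memory, and the labels of the children. By Lemma 1, the required initial configuration can be reached from any compact set in a time independent of $N$.

**Theorem 1.** *Under (A1) and (A2), there is a linear abstraction with $k\le m$, $n\le kd$, $A$ Hurwitz, and $(A,B)$ controllable that has the following property. There are $\eta>0$, $N_0$, and a compact $K_0\subset X$ such that, for every $N\ge N_0$ and $|z_0|\le\eta$, a swarm of $N$ children reproduces all commands with $\sup_t|v_d(t)|\le\eta$, from $z_0$ within $K_0$.*

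*Proof.* See Appendix A. ∎

*Remark.* In the construction, each child needs its own state, its phase on a common periodic circuit, and one broadcast signal in $\mathbb R^k$. If $f$ and $g$ are affine in $u$, the broadcast is computed from the command and $k+k^2$ sums over the swarm. These sums play the role of the auxiliary abstract state of [1].

We fix this abstraction from now on and write $G(s)=C(sI-A)^{-1}B+E$.

### B. Constraint Considerations for Controller Design

With drift and bounded inputs, the constraints restrict whole abstract trajectories rather than single abstract states. An infinite swarm provides a convex outer bound.

**Definition II.3 (Mean-Field Motion).** A mean-field motion in a compact set $K\subset X$ is a random trajectory $(x,u)$ in $K$ on $[0,\infty)$, jointly measurable in time and the random parameter. We write $(\bar z,\bar v,\bar a)(t)$ for the expectation of $(h,w,f)$ at time $t$. The set of all such $\bar a$ is $\mathcal M(K)$. The set of abstract trajectories of $N$ children in $K$ is $\mathcal B_N(K)$. Signals that agree almost everywhere are identified.

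Choosing one child at random shows that $\mathcal B_N(K)\subseteq\mathcal M(K)$. The next theorem nearly reverses this inclusion.

**Theorem 2.** *For every compact $K\subset X$ there are $c_1,c_2>0$ and a compact $K'\subset X$ with the following property. Let $N\ge2$ and*

$$c_1\sqrt{\log N/N}\le\varepsilon\le 1/2.$$

*For every mean-field motion in $K$, a swarm of $N$ children reproduces all commands with*

$$\sup_t|v_d(t)-(1-\varepsilon)\bar v(t)|\le c_2\varepsilon,$$

*from $(1-\varepsilon)\bar z(0)$ within $K'$. The controller depends on the mean-field motion. In particular,*

$$(1-\varepsilon)\mathcal M(K)+\varepsilon a^\circ\ \subseteq\ \mathcal B_N(K')\ \subseteq\ \mathcal M(K').\tag{4}$$

*Proof.* Set aside $N_c=\lceil\varepsilon N\rceil$ children. Apply Lemma 4 with $\psi=(h,w)$ to the others, whose number differs from $(1-\varepsilon)N$ by at most one. Their sums $\Sigma_h$ and $\Sigma_w$ of $h$ and $w$ satisfy

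$$|\Sigma_h(0)-(1-\varepsilon)N\bar z(0)|+|\Sigma_w(t)-(1-\varepsilon)N\bar v(t)|\le c\sqrt{N\log N}$$

for all $t$. Give the reserved children the command and initial value

$$\frac{Nv_d(t)-\Sigma_w(t)}{N_c},\qquad \frac{(1-\varepsilon)N\bar z(0)-\Sigma_h(0)}{N_c}.$$

Both have norm at most $c_2+c/c_1$. Take $c_2=\eta/2$ and $c_1\ge2c/\eta$. A large $c_1$ also forces both groups to be large enough for Lemma 4 and Theorem 1. Theorem 1 then gives $v=v_d$ for the whole swarm.

By Fubini's theorem, $(\bar z,\bar v,\bar a)$ satisfies (3). The command $v_d=(1-\varepsilon)\bar v$ therefore gives $z=(1-\varepsilon)\bar z$ and $a=(1-\varepsilon)\bar a+\varepsilon a^\circ$. ∎

No closure is taken in (4). If $X$ is compact, one can take $K=K'=X$. The rate does not deteriorate with the dimension of the child, although the constant may. The Shapley–Folkman lemma suggests that a margin of order $1/N$ might suffice, but it does not.

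**Theorem 3.** *For every odd $d\ge3$ there are a child of dimension $d$ satisfying (A1) and (A2), a compact $K$, a signal $\bar a\in\mathcal M(K)$, and $c>0$ such that, for every $N$, every abstract trajectory of $N$ children satisfies*

$$\operatorname*{ess\,sup}_{0\le t\le1}|a(t)-\bar a(t)|\ge c\,N^{-\frac12-\frac5{2d}}.$$

*Hence, for any $\beta>1/2$, some child violates (4) with $\varepsilon=O(N^{-\beta})$ for all large $N$, whatever $a^\circ$ and $K'$ are chosen.*

*Proof.* See Appendix B. ∎

Theorem 2 needs a plan in advance. For large commands issued online, the relevant constraint set is finite-dimensional.

**Definition II.4 (Sustainable Sets).** Let $\mathcal V$ and $\mathcal S$ be the convex hulls of the period averages of $w$ and $f$, respectively, over all regular periodic trajectories.

By (2), the period average of $h$ is $-A^{-1}B$ times that of $w$. Hence

$$\mathcal S=a^\circ+G(0)\mathcal V.\tag{5}$$

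The set $\mathcal S$ is a dynamic counterpart of the union of the absolutely and partially constrained sets of [1].

**Theorem 4.** *(i) If a swarm of any size stays in a compact subset of $X$, then all limit points of the time averages of $v$ and $a$ lie in $\overline{\mathcal V}$ and $\overline{\mathcal S}$, respectively. Moreover, $0\in\operatorname{int}\mathcal V$.*

*(ii) For every compact $Q\subset\operatorname{int}\mathcal V$ there are $\gamma>0$, $N_1$, and a compact $K'\subset X$ with the following property. Let $N\ge N_1$, $v_0\in Q$, and $|z_0+A^{-1}Bv_0|\le\gamma$. Then $N$ children reproduce, from $z_0$ within $K'$, all commands that stay within distance $\gamma$ of some $\gamma$-Lipschitz curve in $Q$ starting at $v_0$.*

*Proof.* See Appendix C. ∎

### C. Stability

Because the reproduction is exact, the parent controller can be designed on (3) alone. No coupling term from the swarm has to be dominated, provided that the command stays in one of the sets above.

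**Theorem 5.** *Let $F(x_p^*,a^*)=0$ with $a^*$ in the relative interior of $\mathcal S$, and let $F_x,F_a$ be the partial derivatives of $F$ at this point. Suppose that*

$$\big[\,sI-F_x\quad F_aG(s)\,\big]\ \text{ has full row rank whenever }\operatorname{Re}s\ge0.\tag{6}$$

*Then there are a neighborhood $\Omega$ of $x_p^*$ and constants $c,\alpha,N_1>0$ with the following property. For every $N\ge N_1$, there are an initial swarm configuration and a causal feedback controller such that, for all $x_p(0)\in\Omega$, all constraints hold and*

$$|x_p(t)-x_p^*|+|a(t)-a^*|\le c\,e^{-\alpha t}\,|x_p(0)-x_p^*|\qquad\text{for almost every }t\ge0.$$

*Proof.* An affine map carries the relative interior of a convex set onto that of its image. By (5), $a^*=a^\circ+G(0)v^*$ for some $v^*\in\operatorname{int}\mathcal V$. Put $z^*=-A^{-1}Bv^*$, and linearize the cascade of (3) and the parent at $(x_p^*,z^*,v^*)$.

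Suppose that a row vector $(\zeta_1,\zeta_2)$ annihilates the Hautus matrix of this linearization at some $s$ with $\operatorname{Re}s\ge0$. Since $A$ is Hurwitz,

$$\zeta_1(sI-F_x)=0,\qquad \zeta_2=\zeta_1F_aC(sI-A)^{-1},\qquad \zeta_1F_aG(s)=0.$$

By (6), the vector is zero. The linearization is therefore stabilizable, and an affine feedback $v_d(x_p,z)$ makes $(x_p^*,z^*)$ locally exponentially stable in the cascade.

Take $\gamma$ and $N_1$ from Theorem 4(ii) with $Q=\{v^*\}$, and take $z(0)=z^*$. If $\Omega$ is small, the parent stays in its permitted set and $|v_d-v^*|\le\gamma$ for all time. The swarm reproduces this command, so the true $(x_p,z)$ follows the cascade. ∎

By Theorem 4(i), no swarm confined to a compact set achieves $a(t)\to a^*$ when $a^*\notin\overline{\mathcal S}$. The hypothesis on $a^*$ is thus necessary except on the relative boundary.

## III. Example Case

We list $h$ and $w$ as they arise in Lemma 2, before constants are subtracted. In the first two examples we also omit the change of input that makes $A$ Hurwitz.

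### A. Tilting Plane with Bounded Accelerations

Consider the plane of [1], of length $L$, carrying equal robots of fixed total mass. Let $\ddot p=u$ with $|u|\le u_{\max}$, and

$$X=\{(p,\dot p):\ \dot p^2<2u_{\max}(L/2-|p|)\}.$$

Braking at nearly the full rate brings any state to rest inside $X$. Rest states are joined by slow motions, and time reversal then gives (A1). Assumption (A2) holds because the child is a controllable linear system.

Up to constant factors, the abstract state $(\tau_s,J_s,\dot J_s)$ of [1] is the average of $f=(p,p^2,2p\dot p)$. We obtain

$$h=(p,\ \dot p,\ p^2,\ p\dot p),\qquad w=(u,\ \dot p^2+pu).$$

The linear abstraction is a pair of double integrators, and it attains the bound $n=kd$. The sustainable set is $\mathcal S=\{(a_1,a_2,0):a_1^2\le a_2<L^2/4\}$.

Condition (6) holds at every tilt angle in $(-\pi/2,\pi/2)$, because the linearized plane is controllable from the torque and the torque row of $G$ has no zeros. Theorem 5 therefore applies to $a^*=(0,a_2,0)$ for every $0<a_2<L^2/4$. By comparison, this abstract state is absolutely constrained in the sense of [1] only if $a_2\le L^2/(4(N-1))$, since it allows one robot to stand at $\sqrt{(N-1)a_2}$.

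### B. Children That Cannot Stop

Let $X$ be a circle and $\dot x=u\in[1,2]$, as for a leg or rotor that must keep cycling. Let $f:X\to\mathbb R^m$ be a smooth force profile with $1,f_1,\dots,f_m$ linearly independent. Then $h=f$ and $w=f'(x)u$, so the linear abstraction consists of $m$ integrators.

The set $\mathcal S$ contains $\int f\varrho\,dx/\int\varrho\,dx$ for every smooth $\varrho$ with $1/2<\varrho<1$. Varying $\varrho$ near $3/4$ shows that the uniform mean of $f$ is an interior point. Large swarms can therefore hold any nearby force exactly.

Fixed phase offsets $\theta_i$ at a common speed cannot do this if every Fourier coefficient of $f$ is nonzero. All power sums of the numbers $e^{\mathrm i\theta_i}$ would have to vanish, which is impossible.

### C. Hidden Linear States

Let $\dot x=u\in[-1,1]$ and $f=u$. On a circle, $n=0$ and $a=a^\circ+v$. On an interval, the construction adds the state $h=x$, although it is not a derivative of $f$. With $w=u+x$ we get $G(s)=s/(s+1)$. The zero at the origin records that confined children cannot sustain a mean velocity. Lemma 3 rests on the fact that the construction finds every obstruction of this kind.

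## IV. Conclusion

Under (A1) and (A2), a large swarm of identical nonlinear children presents itself to its parent as a finite-dimensional linear actuator. For planned motions, its constraints are the convex constraints of an infinite swarm, up to a margin whose exponent is optimal over the class and an enlargement of the compact set that the children occupy. Finiteness of the swarm costs a small part of its authority and none of its accuracy.

The constants are not explicit and may be large, and we do not know whether the logarithm in Theorem 2 is needed. The results do not cover noise, model error, collisions or other direct coupling between children, or the motion of the parent while the swarm takes up its initial configuration.

## Appendix A: Proof of Theorem 1

Take $h$ and $w$ from Lemma 2. The children will travel around one periodic circuit. On one arc they adjust their inputs to set $v$. These adjustments have delayed effects, which we cancel by sending some children along detours.

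**Step 1: the working arc.** Suppose that $\lambda^Tw_u=0$ on $X\times U^\circ$, where $w_u=\partial w/\partial u$. Since $U^\circ$ is connected and dense in $U$, the function $\lambda\cdot w$ is independent of $u$, so $\lambda=0$. Hence the ranges of $w_u$ at finitely many points of $X\times U^\circ$ span $\mathbb R^k$.

Using (A1), join short constant-input arcs through these points into a regular trajectory $(\hat x,\hat u)$ on $[0,T_1]$. Along it, $\Gamma=\int_0^{T_1}w_uw_u^T\,d\tau$ is invertible. Put $b(\tau)=w_u^T\Gamma^{-1}$ on $[0,T_1)$ and $b=0$ elsewhere, so that

$$\int w_u(\tau)b(\tau)\,d\tau=I.\tag{7}$$

Extend the trajectory to $[0,T_2]$ so that it is flexible on $[T_1,T_2]$. Write $\hat w=w(\hat x,\hat u)$.

Let $\xi(t)\in\mathbb R^k$ be a measurable signal with $|\xi|\le\rho$. A child that enters the arc at $\hat x(0)$ at time $t_0$ has phase $\tau=t-t_0$. For $\tau<T_1$ it applies $\hat u(\tau)+b(\tau)\xi(t)$. It then applies the input of Lemma 1(a), which brings it exactly to $\hat x(T_2)$.

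For small $\rho$, its state and input stay within $O(\rho)$ of their nominal values, so the constraints hold. A first-order expansion gives

$$w(x,u)=\hat w(\tau)+w_u(\tau)b(\tau)\xi(t)+\int_0^\infty R_1(\tau)R_2(\tau-s)\,\xi(t-s)\,ds+O(\rho^2).\tag{8}$$

Here $R_2=\Phi^{-1}g_ub$, where $\Phi$ is the transition matrix of the linearization. For $\tau<T_1$ we have $R_1=w_x\Phi$. For $\tau\ge T_1$, the first variations of the state and input are linear in the first variation of the state at phase $T_1$, and this defines $R_1$. Both factors are piecewise smooth, and we extend them by zero outside $[0,T_2]$. Define

$$\kappa(s)=\int R_1(\tau)R_2(\tau-s)\,d\tau,\qquad s\ge0.$$

This kernel is bounded and supported in $[0,T_2]$.

**Step 2: the detours.** Apply Lemma 3 to the columns of $\kappa$. We obtain finitely many $y_\ell\in\mathcal Y$ and $q_\ell\in\mathbb R^k$ with

$$\int_0^\infty\Big\|\kappa+\sum_\ell y_\ell q_\ell^T\Big\|\,ds\le\frac18.$$

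Since $-\mathcal Y=\mathcal Y$, we may add the pairs $(-y_\ell,-q_\ell)$ to the list. The identity $c=c_+-(-c)_+$ shows that the enlarged list satisfies

$$\Big|\kappa*\xi+\sum_\ell y_\ell*(q_\ell\cdot\xi)_+\Big|\le\frac\rho8\qquad\text{whenever }\sup|\xi|\le\rho.\tag{9}$$

Each $y_\ell$ is the output $w$ along one trajectory, the *detour*, minus that along another, the *main branch*. The two have the same endpoints and duration.

By (A1), join the working arc and one copy of each main branch into a regular periodic trajectory. We call it the *circuit* and denote its period by $P$. Subtract from $h$ and $w$ their averages over the circuit. This changes neither $b$, $\kappa$, nor $\mathcal Y$. Averaging the identities in Lemma 2(b) shows that (2) now holds, with $a^\circ$ the circuit average of $f$. All these choices are independent of $\rho$ and $N$.

**Step 3: the response to a given broadcast.** Let $\Delta=P/N$. Child $i$ has phase $\tau_i=t+i\Delta$ modulo $P$ and starts on the circuit. Set $\xi=0$ for $t<0$, and take $\rho$ so small that $\rho|q_\ell|\le1$ for all $\ell$. Define

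$$I_\ell(t)=\int_{-\infty}^t(q_\ell\cdot\xi(s))_+\,ds.$$

A child reaches branch $\ell$ every $\Delta$ units of time. The child that arrives at time $t$ takes the detour exactly when

$$\lfloor I_\ell(t)/\Delta\rfloor>\lfloor I_\ell(t-\Delta)/\Delta\rfloor.$$

Outside the working arc and the detours, children use the nominal input. Every child rejoins the circuit at its correct phase, so all children stay in a fixed compact set $K_0$.

The two integer parts differ by at most one. The number $n_\ell(t)$ of detours begun by time $t$ therefore satisfies $|\Delta n_\ell-I_\ell|\le2\Delta$. Since $y_\ell$ has bounded variation, integration by parts gives

$$\Delta\int y_\ell(t-s)\,dn_\ell(s)=\big(y_\ell*(q_\ell\cdot\xi)_+\big)(t)+O(\Delta).\tag{10}$$

For a function $\varphi$ of the phase, $|\Delta\sum_i\varphi(\tau_i)-\int_0^P\varphi|\le\Delta\operatorname{Var}\varphi$. Apply this to $\hat w$, to $w_ub$, and to $R_1(\cdot)R_2(\cdot-s)$, whose variation is bounded uniformly in $s$. Combining (7)–(10) gives

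$$Pv(t)=\Delta\sum_iw(x_i,u_i)=\xi(t)+\mathcal E(t),\qquad |\mathcal E(t)|\le\frac\rho8+O(\rho^2+\Delta).\tag{11}$$

**Step 4: closing the loop.** At time $t$, each input has the form $u_i^0+b(\tau_i)\xi(t)$, where $u_i^0$ is determined by the past. Put

$$\Psi_t(\xi)=\Delta\sum_iw\big(x_i(t),\,u_i^0+b(\tau_i)\xi\big),\qquad|\xi|\le\rho.$$

By (7) and the same Riemann sum estimate, $\|\partial_\xi\Psi_t-I\|=O(\rho+\Delta)$. This holds whenever the children on the working arc are within twice the distance from the nominal arc found in Step 1. Fix $\rho$, and then $N_0$, so that this norm is at most $1/2$ and $|\mathcal E|\le\rho/2$ in (11).

Let $\Pi$ be the projection onto the ball of radius $\rho$. Define the broadcast by

$$\xi=\Pi\big(\xi-\Psi_t(\xi)+Pv_d(t)\big).\tag{12}$$

The right side is a contraction of the ball. Its fixed point is measurable in $t$ and Lipschitz in the states and the command. The instants at which a child chooses a route or a return input are locally finite. Between them, the closed loop is a Carathéodory equation with a unique solution. Since $|\xi|\le\rho$ by construction, Steps 1 and 3 apply, and the solution exists for all time.

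Suppose that $|v_d|\le\rho/(2P)$. By (11), the argument of $\Pi$ in (12) equals $Pv_d-\mathcal E$, which has norm at most $\rho$. The projection is therefore inactive, and (12) becomes $\Psi_t(\xi)=Pv_d$. That is, $v=v_d$.

**Step 5: the initial value.** The evenly spaced configuration has $z=O(\Delta)$, because $h$ has zero circuit average. Start the controller at time $-1$ instead of $0$. Since $(A,B)$ is controllable, a command of size $O(\Delta+|z_0|)$ on $[-1,0]$ gives $z(0)=z_0$. Choose $\eta\le\rho/(2P)$ small and $N_0$ large, so that Step 4 covers this command. Use the resulting configuration and controller memory at time $0$. ∎

## Appendix B: Proof of Theorem 3

Let $X=\{x\in\mathbb R^d:|x|<2\}$, with input $(u,\sigma)\in[-1,1]^d\times[0,1]$, and let

$$\dot x=u,\qquad f=(x,\ xx^T,\ \sigma,\ \sigma x,\ \sigma^2).$$

Both assumptions hold. Let $K$ be the closed unit ball and $\mu$ the uniform probability measure on it. Consider the functions $\ell(x)=(\theta\cdot x-s)/5$ with $|\theta|=1$ and $|s|\le3$. They satisfy $|\ell|\le1$ on $X$, and for $\sigma\in[0,1]$,

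$$2\sigma\ell(x)-\sigma^2\le\ell(x)_+^2,\qquad\text{with equality at }\sigma=\ell(x)_+.\tag{13}$$

Choose a sequence $\ell_0,\ell_1,\dots$ in which each member of a countable dense family of these functions occurs infinitely often. In the mean-field motion, $x$ has law $\mu$ and stays at rest. It uses $\sigma=\ell_j(x)_+$ for $t\in(2^{-j-1},2^{-j}]$, and $\sigma=0$ at other times.

Suppose that $N$ children achieve $|a-\bar a|\le e$ almost everywhere on $[0,1]$. The left side of (13) is a combination of components of $f$ with bounded coefficients. For almost every $t$ in the $j$th interval, it follows that

$$\frac1N\sum_i\ell_j(x_i(t))_+^2\ge\int(\ell_j)_+^2\,d\mu-O(e).$$

Put $\nu=\frac1N\sum_i\delta_{x_i(0)}-\mu$. Letting $t\to0$ and using density gives $\int\ell_+^2\,d\nu\ge-O(e)$ for every $\ell$. The components $x$ and $xx^T$ give $\int\ell^2\,d\nu=O(e)$. Since $\ell^2=\ell_+^2+(-\ell)_+^2$, the bound is two-sided:

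$$\varphi_\theta(s):=\int(\theta\cdot x-s)_+^2\,d\nu=O(e),\qquad|s|\le3.$$

Let $\nu_\theta$ be the image of $\nu$ under $x\mapsto\theta\cdot x$. It is supported in $[-2,2]$, and $\varphi_\theta'''=-2\nu_\theta$. Multiplying test functions by a cutoff supported in $(-3,3)$ gives $\|\nu_\theta\|_{H^{-3}(\mathbb R)}=O(e)$. In polar coordinates,

$$\int_{\mathbb R^d}\frac{|\hat\nu(\omega)|^2\,d\omega}{(1+|\omega|^2)^{(d+5)/2}}\le\int_{|\theta|=1}\int_0^\infty\frac{|\hat\nu_\theta(\varrho)|^2}{(1+\varrho^2)^3}\,d\varrho\,d\theta=O(e^2).\tag{14}$$

Divide a fixed cube in $K$ into between $2N$ and $2^{d+1}N$ equal subcubes. At least half of them have no $x_i(0)$ in their interior. Let $\chi$ be the sum, over these subcubes, of rescaled copies of a fixed nonnegative bump of height one. Then $|\int\chi\,d\nu|\ge c'>0$, while $\|\chi\|_{H^{(d+5)/2}}=O(N^{(d+5)/(2d)})$. Duality and (14) give $e\ge cN^{-(d+5)/(2d)}$.

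Finally, $(1-\varepsilon)\bar a+\varepsilon a^\circ$ is within $O(\varepsilon)$ of $\bar a$. Choosing $d$ with $5/(2d)<\beta-1/2$ proves the last assertion. ∎

## Appendix C: Proof of Theorem 4

(i) Consider one child on $[0,T]$. Approximate its input in $L^1$ by piecewise constant inputs in $U^\circ$. The resulting regular trajectories converge uniformly to the given one. Lemma 1(b), applied to a compact neighborhood of the confining set, closes them up in a fixed additional time within a fixed compact set. The time averages of $w$ and $f$ are thus within $O(1/T)$ of $\mathcal V$ and $\mathcal S$. By convexity, the same holds for the swarm.

Constant commands in Theorem 1 now show that $\overline{\mathcal V}$ contains the ball of radius $\eta$. Since $\mathcal V$ is convex, $0\in\operatorname{int}\mathcal V$.

(ii) Fix $\varepsilon\in(0,1/2)$ with $Q/(1-\varepsilon)\subset\operatorname{int}\mathcal V$. This compact set lies in the convex hull of the averages $v^1,\dots,v^R$ of $w$ over finitely many regular periodic orbits. A triangulation of that polytope gives Lipschitz probability weights $\pi_j$ on $Q$ with $\sum_j\pi_j(v)v^j=v/(1-\varepsilon)$. Let $T_0$ be the steering time of Lemma 1(b) for the union of these orbits.

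Set aside $N_c=\lceil\varepsilon N\rceil$ children. Divide the others into $J$ teams whose sizes differ by at most one. A team spread evenly in phase over orbit $j$ has averages

$$(h,w)=(-A^{-1}Bv^j,\ v^j)+O(J/N).$$

Initially, the number of teams on orbit $j$ is $J\pi_j(v_0)$, rounded so that the total is $J$.

At each positive multiple of $T_0$, let $v'$ be a point of $Q$ nearest to the current command. Update the numbers to the rounded values of $J\pi_j(v')$, moving as few teams as possible. Successive points $v'$ differ by $O(\gamma)$, so $O(1+J\gamma)$ teams move. By Lemma 1(b), they reach evenly spread positions on their new orbits before the next update.

The sums $\Sigma_w$ and $\Sigma_h$ over all teams therefore satisfy

$$|Nv_d(t)-\Sigma_w(t)|+|Nz_0-\Sigma_h(0)|=N\cdot O(\gamma+1/J+J/N).$$

Choose $\gamma$ small and $J$ large, and then $N_1$ large, so that this is at most $\eta\varepsilon N$ and $N_c\ge N_0$. The reserved children supply the difference by Theorem 1, as in the proof of Theorem 2. ∎

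## Appendix D: Supporting Lemmas

**Lemma 1.** *(a) Let $(\hat x,\hat u)$ be flexible on $[0,T]$. There are smooth functions $\varphi_1,\dots,\varphi_d$ of time and smooth coefficients $c_j(x,x')$, defined near $(\hat x(0),\hat x(T))$ and zero at that point, such that $\hat u+\sum_jc_j(x,x')\varphi_j$ steers $x$ to $x'$ in time $T$ along a regular trajectory.*

*(b) For every compact $K\subset X$ there are $T_0$ and a compact $K'\subset X$ such that, for every $T\ge T_0$, any two points of $K$ are joined in time exactly $T$ by a regular trajectory in $K'$.*

*Proof.* (a) Smooth inputs are dense in $L^1$. We can therefore choose $\varphi_j$ whose endpoint responses under the linearization form a basis. The implicit function theorem gives the $c_j$.

(b) A regular trajectory with a flexible piece is flexible. By (A1) and (A2), there is thus a flexible loop at some point $x_*$, of some duration $T_*$. By (a), any two points near $x_*$ are joined in time $T_*$.

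Precede this motion by a short constant-input arc. Then, for some $\varsigma>0$, any two points of a small neighborhood $\Omega$ of $x_*$ are joined in every time in $[T_*,T_*+\varsigma]$, within a fixed compact set. Concatenation gives every time in $[jT_*,j(T_*+\varsigma)]$ for $j\ge1$, and hence every sufficiently large time.

By (A1) and continuity of flows, each point of $K$ has a compact neighborhood that one fixed input steers into $\Omega$, and whose points are all reached from $\Omega$ by another fixed input. Finitely many such neighborhoods cover $K$. ∎

Let $\mathcal F$ denote the smooth functions on $X$, regarded as the functions on $X\times U$ that are independent of $u$.

**Lemma 2.** *There are $k\le m$, $n\le kd$, and smooth maps $h:X\to\mathbb R^n$ and $w:X\times U\to\mathbb R^k$ such that:*

*(a) The functions $1,h_1,\dots,h_n$ are linearly independent, and $\lambda\cdot w\in\mathcal F$ only for $\lambda=0$.*

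*(b) $Dh=Ah+Bw+\mathrm{const}$ and $f=Ch+Ew+\mathrm{const}$, with $A$ Hurwitz and $(A,B)$ controllable.*

*(c) If a subspace $Z'\subseteq\mathcal F$ satisfies $DZ'\subseteq Z'+\operatorname{span}(1,h,w)$, then $Z'\subseteq\operatorname{span}(1,h)$.*

*Proof.* All spans have constant real coefficients. Define

$$V_0=\operatorname{span}(1,f),\qquad Z_j=V_j\cap\mathcal F,\qquad V_{j+1}=V_0+DZ_j.$$

These spaces increase with $j$. Since $D1=0$, we have $\dim V_{j+1}\le m+\dim Z_j\le m+\dim Z_{j+1}$. Hence $V\cap\mathcal F$ has codimension $k\le m$ in $V=\bigcup_jV_j$. Choose a complement $W=\operatorname{span}(w_1,\dots,w_k)$.

Let $Z$ be the sum of all subspaces $Z'\subseteq\mathcal F$ with $DZ'\subseteq Z'+W$. It is the largest such subspace, and it contains $V\cap\mathcal F$. Thus the components of $f$ lie in $Z\oplus W$.

We next bound the dimension of $Z$. For $\varphi\in Z$, write $D\varphi=\mathcal A\varphi+(\mathcal B\varphi)\cdot w$ with $\mathcal A\varphi\in Z$ and $\mathcal B\varphi\in\mathbb R^k$. Put

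$$\mathcal N_j=\{\varphi\in Z:\ \mathcal B\mathcal A^i\varphi=0\text{ for }0\le i<j\},\qquad r_j=\max_{x\in X}\dim\{d\varphi(x):\varphi\in\mathcal N_j\}.$$

Then $\mathcal N_j$ has codimension at most $jk$ in $Z$, $D\mathcal N_{j+1}\subseteq\mathcal N_j$, and $d\ge r_0\ge r_1\ge\cdots$.

Suppose that $r_{j+1}=r_j>0$. Choose a tuple $\varphi$ of $r_j$ functions in $\mathcal N_{j+1}$ with independent differentials at some point. Use them as the first coordinates of a coordinate box $\Omega$. By the definition of $r_j$, every function in $\mathcal N_j$ depends only on these coordinates in $\Omega$.

In particular, $D\varphi=\Theta(\varphi)$ in $\Omega$ for a smooth $\Theta$. Along trajectories in $\Omega$, the final value of $\varphi$ is therefore independent of the input. No such trajectory is flexible, which contradicts (A2).

It follows that $r_d=0$. Since $X$ is connected by (A1), $\mathcal N_d$ consists of the constants, and $\dim Z\le1+kd$. Choose a basis $1,h_1,\dots,h_n$ of $Z$. This gives (a) and the identities in (b). Part (c) follows from the maximality of $Z$, applied to $Z'+Z$.

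If $\zeta^TA^iB=0$ for all $i$, then $\zeta\cdot h\in\mathcal N_d$, so $\zeta=0$. Thus $(A,B)$ is controllable. Choose $L$ with $A+BL$ Hurwitz, and replace $w$ by $w-Lh$. This replaces $A$ by $A+BL$ and preserves the other properties. ∎

Let $\mathcal Y$ be the set of functions $y=w(x,u)-w(x',u')$, where $(x,u)$ and $(x',u')$ are regular trajectories on a common interval $[0,T]$ with the same initial state and the same final state. We extend $y$ by zero outside $[0,T]$.

**Lemma 3.** *The linear span of $\mathcal Y$ is dense in $L^1([0,\infty);\mathbb R^k)$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a bounded $\lambda$ with $\int\lambda\cdot y=0$ for all $y\in\mathcal Y$ is zero.

Every point lies on a regular periodic trajectory, so we can precede both members of a pair by a common arc of any duration. Thus $\mathcal Y$ is invariant under right shifts, and $\lambda(\cdot+t)$ annihilates $\mathcal Y$ for every $t\ge0$. Averaging these shifts against smooth approximate identities, we may assume that $\lambda$ is smooth and bounded.

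Let $(\hat x,\hat u)$ run periodically around a flexible loop. Given $t\ge0$ and $x\in X$, Lemma 1(b) provides $S>t$ and a regular trajectory $(x',u')$ on $[t,S]$ from $x$ to $\hat x(S)$. Define

$$H(t,x)=\int_0^S\lambda\cdot w(\hat x,\hat u)\,ds-\int_t^S\lambda\cdot w(x',u')\,ds.$$

Prolonging the trajectory along the loop does not change this value. Two choices with the same $S$ give the same value, because $\lambda(\cdot+t)$ annihilates $\mathcal Y$. So $H$ is well defined, and along every regular trajectory,

$$H(t_2,x(t_2))-H(t_1,x(t_1))=\int_{t_1}^{t_2}\lambda\cdot w(x,u)\,ds.\tag{15}$$

We may take $(x',u')$ to be flexible by ending it with a full turn of the loop. Lemma 1(a) then shows that $H(t,\cdot)$ is smooth. Applying (15) with a constant input and fixed $t_2$ shows that $H$ is jointly smooth. Differentiating (15) gives

$$\partial_tH+DH=\lambda(t)\cdot w\tag{16}$$

for $u\in U^\circ$, and hence for $u\in U$.

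By (16) and its time derivatives, the span of all the functions $\partial_t^jH(t,\cdot)$ satisfies the hypothesis of Lemma 2(c). Therefore $H(t,x)=\zeta_0(t)+\zeta(t)\cdot h(x)$, with smooth coefficients. Substitute this into (16). Since $1,h,w$ are linearly independent,

$$\dot\zeta=-A^T\zeta,\qquad\lambda=B^T\zeta.$$

Controllability of $(A,B)$ gives $|\zeta(t)|\le c\sup_{[t,t+1]}|\lambda|$, so $\zeta$ is bounded. All eigenvalues of $-A^T$ have positive real part. Hence $\zeta=0$ and $\lambda=0$. ∎

The last lemma uses the Shapley–Folkman lemma [9] in the following form: every point in the convex hull of a finite Minkowski sum of subsets of the unit ball of $\mathbb R^q$ is within distance $2q$ of that sum.

**Lemma 4.** *Let $K\subset X$ be compact and let $\psi:X\times U\to\mathbb R^q$ be smooth. There are $c$, $M_0$, and a compact $K'\subset X$ such that, for every mean-field motion $(x,u)$ in $K$ and every $M\ge M_0$, some $M$ trajectories in $K'$ satisfy*

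$$\sup_{t\ge0}\Big|\sum_{i=1}^M\psi(x_i(t),u_i(t))-M\bar\psi(t)\Big|\le c\sqrt{M\log M},\qquad\bar\psi(t)=\mathbb E\,\psi(x(t),u(t)).$$

*Proof.* The mean of independent samples can be far from $\bar\psi$ at exceptional times. We override some inputs at those times. Since this perturbs the states, children that are overridden more often will also be reset more often.

**Step 1: the schedule.** Scale $\psi$ so that $|\psi|\le1$ on $K\times U$. Embed $X$ properly in a Euclidean space, and let $K_1\subset X$ be the compact set of points within distance $1$ of $K$.

Gronwall's inequality gives a constant $L$ with the following property. Suppose that a trajectory stays in $K$ for a time $\tau$ and that its input is changed on a set of measure $\mu$. Then its state changes by at most $L\mu e^{L\tau}$, provided that this number is less than $1$.

Let $T_0$ and $K'$ be given by Lemma 1(b) for $K_1$. Put

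$$\Lambda=\sqrt{M\log M},\qquad\alpha=LT_0+q+4,\qquad J=\lceil2\alpha M/\Lambda\rceil,$$

and let $s_0$ be the least integer with $2^{s_0}\ge\log M$. Divide time into half-open *slots* of length $T_0$, numbered consecutively.

Children with $i\le2^{s_0}J$ *rest* in every slot. For $s\ge s_0$, group $s$ consists of the children with $2^sJ<i\le\min(2^{s+1}J,M)$. Child $i$ of group $s$ rests in the slots whose number is congruent to $i$ modulo $2^s$.

There are at most $\log_2M$ nonempty groups, and at most $J$ members of each rest at once. The number of resting children is therefore always $O(J\log M)=O(\Lambda)$.

A *cycle* of a child runs from the start of one of its rest slots to the start of the next. A cycle that begins before time $0$ is truncated. Assign an independent copy of the mean-field motion to each cycle of each child. Let $(\tilde x_i(t),\tilde u_i(t))$ be the value at time $t$ of the copy for the current cycle, and let $\tilde\psi_i=\psi(\tilde x_i,\tilde u_i)$. For each $t$, these $M$ pairs are independent and have the law of $(x(t),u(t))$.

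**Step 2: a tail estimate.** For unit vectors $\lambda\in\mathbb R^q$, define

$$\sigma(x,\lambda)=\max_{u\in U}\lambda\cdot\psi(x,u),\qquad S_i=\sigma(\tilde x_i,\lambda)-\lambda\cdot\tilde\psi_i\in[0,2],\qquad\bar S=\mathbb ES_i.$$

For $0\le j\le M$, let $\mathsf E_j(t)$ be the event that $\sum_{i>j}S_i>M\bar S+2\Lambda$ at time $t$ for some unit $\lambda$.

Fix $t$ and $\lambda$, and put $\theta=j/(2M)\le1/2$. Convexity of the exponential gives

$$\mathbb Ee^{\theta S_i}\le1+\tfrac12\bar S(e^{2\theta}-1)\le\exp\big(\bar S\theta(1+2\theta)\big).$$

Since $(M-j)(1+2\theta)\le M$, Markov's inequality yields $\Pr(\sum_{i>j}S_i>M\bar S+\Lambda)\le e^{-\theta\Lambda}$.

The function $\sum_{i>j}S_i-M\bar S$ is $4M$-Lipschitz in $\lambda$. The unit sphere has a $1/M$-net with at most $(3M)^q$ points. For $\Lambda\ge4$ and every nonempty group $s$, we conclude that

$$\Pr\big(\mathsf E_{2^sJ}(t)\big)\le(3M)^qe^{-\alpha2^s}.\tag{17}$$

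**Step 3: a realization that is good forever.** Divide the slots into consecutive *blocks* of $M$ slots. Each cycle meets at most two blocks. Call a block *good* if both of the following hold:

- (G1) For all $t$ in the block and all unit $\lambda$, $\ \sum_i\sigma(\tilde x_i(t),\lambda)\ge M\,\mathbb E\sigma(x(t),\lambda)-c_0\Lambda$.
- (G2) For every nonempty group $s$, the set of $t$ in the block at which $\mathsf E_{2^sJ}(t)$ occurs has measure at most $16M^2T_0(3M)^qe^{-\alpha2^s}$.

Within each slot, the terms in (G1) are bounded and uniformly Lipschitz in $(t,\lambda)$. Apply Hoeffding's inequality on a $1/M$-net, which has $O(M^{q+2})$ points. For a suitable constant $c_0$, (G1) fails with probability at most $1/16$. By (17), Fubini's theorem, Markov's inequality, and a union bound over the groups, (G2) also fails with probability at most $1/16$.

Let $\omega_l$ collect the copies for the cycles that begin in block $l$, and let $\omega_{-1}$ collect those for the truncated cycles. These collections are independent, and the goodness of block $l$ depends only on $(\omega_{l-1},\omega_l)$.

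Call $\omega_{l-1}$ *safe* if, conditional on it, block $l$ is bad with probability at most $1/3$. By Markov's inequality, it is unsafe with probability at most $3/8$. Since $1/3+3/8<1$, every safe $\omega_{l-1}$ admits a safe $\omega_l$ that makes block $l$ good. By induction, we fix a realization in which all blocks are good.

**Step 4: the trajectories.** Let $j(t)$ be the least $j$ for which $\mathsf E_j(t)$ does not occur. It exists because $\mathsf E_M(t)$ never occurs, and it is measurable in $t$. For $j=j(t)$ and every unit $\lambda$, (G1) gives

$$\sum_{i\le j}\sigma(\tilde x_i,\lambda)+\sum_{i>j}\lambda\cdot\tilde\psi_i=\sum_i\sigma(\tilde x_i,\lambda)-\sum_{i>j}S_i\ \ge\ M\lambda\cdot\bar\psi-(c_0+2)\Lambda.$$

The left side is the support function of the set $\sum_{i\le j}\psi(\tilde x_i,U)+\sum_{i>j}\tilde\psi_i$. Thus $M\bar\psi$ is within $(c_0+2)\Lambda$ of the convex hull of this set. By the Shapley–Folkman lemma, it is within $(c_0+2)\Lambda+2q$ of the set itself.

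A measurable choice of minimizers over the compact set $U^j$ therefore gives inputs $u_i^*(t)\in U$, equal to $\tilde u_i(t)$ for $i>j(t)$, with

$$\sum_i\psi(\tilde x_i(t),u_i^*(t))=M\bar\psi(t)+O(\Lambda).\tag{18}$$

Start child $i$ at $\tilde x_i(0)$. In a rest slot, it uses Lemma 1(b) to move to the state that the copy for its new cycle has at the end of the slot. In all other slots it applies $u_i^*$.

A child in group $s$ has $u_i^*\ne\tilde u_i$ only when $j(t)>2^sJ$, and then $\mathsf E_{2^sJ}(t)$ occurs. By (G2), its distance from $\tilde x_i$ during the working slots of a cycle is at most

$$L\cdot32M^2T_0(3M)^qe^{-\alpha2^s}\cdot e^{LT_02^s}\le32LT_03^qM^{-2}\le1/M$$

for large $M$. Here we used $2^s\ge\log M$. In particular, the child ends each cycle in $K_1$, so the construction continues forever inside $K'$.

Replacing $\tilde x_i$ by $x_i$ for the working children changes (18) by $O(1)$. The $O(\Lambda)$ resting children have bounded outputs and change it by $O(\Lambda)$. ∎
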